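# The Dvoretzky–Kiefer–Wolfowitz–Massart Inequality for Heterogeneous Samples of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the order statistics of $n$ stochastically independent random variables with arbitrary marginal distributions. For every $n$ and every $\lambda\ge1$, we prove that the normalized one-sided Kolmogorov–Smirnov statistic, centered at the average distribution function, exceeds $\lambda$ with at most the probability that it has for a uniform i.i.d. sample. Hence Massart's bounds $e^{-2\lambda^2}$ and $2e^{-2\lambda^2}$ hold in this range without the assumption of identical distributions, and without the factor $e$ of Bretagnolle's inequality. Some restriction on $\lambda$ is necessary in the one-sided case. The proof combines a rearrangement of the marginals with a curvature estimate for the joint distribution function of the order statistics. We close with applications to multiple testing.

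## 1. Introduction

Goodness-of-fit tests, confidence bands and stepwise multiple tests are calibrated by means of the joint cumulative distribution function (cdf) of order statistics. Von Schroeder and Dickhaus (2018) showed how to evaluate this cdf reliably for independent observations from one or two groups. With more groups, exact evaluation quickly becomes expensive; cf. Glueck et al. (2008). Moreover, every observation may have its own cdf $F_i$, with only the average $\bar F$ being specified. One then needs to know whether the one-group calculation for $\bar F$ is still valid as a bound.

For a single order statistic this was settled by Hoeffding (1956); see also Gleser (1975). For several order statistics the comparison can fail even at small significance levels, as Barber and Samworth (2025) showed for the linear step-up test. Bounds that lose constants can be found in van Zuijlen (1978) and in Chapter 25 of Shorack and Wellner (1986).

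The central case is the Kolmogorov–Smirnov statistic. Let $\hat F_n$ be the empirical cdf. For i.i.d. data, Massart (1990) found the sharp form $e^{-2\lambda^2}$ of the one-sided tail bound of Dvoretzky, Kiefer and Wolfowitz (1956), and Reeve (2024) removed his restriction on $\lambda$. For heterogeneous data, the argument of Bretagnolle (1981) gives $e\cdot e^{-2\lambda^2}$. To our knowledge this is the best published bound; see Proposition 5.1 of Périer et al. (2026) and its proof.

In this work we remove the factor $e$ for every sample size. For all independent $X_1,\dots,X_n$ and all $\lambda\ge1$, we show that
$$
\mathbb P\Big(\sqrt n\,\sup_t\big(\bar F(t)-\hat F_n(t)\big)>\lambda\Big)\le e^{-2\lambda^2},
\qquad
\mathbb P\Big(\sqrt n\,\sup_t\big|\bar F(t)-\hat F_n(t)\big|>\lambda\Big)\le 2e^{-2\lambda^2}.
\tag{1}
$$
This covers all one-sided levels up to $13.5\%$ and all two-sided levels up to $27\%$. We obtain (1) from a stronger statement: the first probability is at most its exact finite-sample value in the uniform one-group model.

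Section 2 fixes the notation. Section 3 compares heterogeneous and one-group models for general thresholds, and Section 4 contains the main theorem. Applications follow in Section 5 and open questions in Section 6. The proofs of the lemmas are given in the Appendix.

## 2. Order Statistics

Write $[n]:=\{1,\dots,n\}$. Let $X_1,\dots,X_n$ be independent with cdfs $F_1,\dots,F_n$, which need not be continuous. Put $\bar F:=n^{-1}\sum_iF_i$ and $S(t):=n\hat F_n(t)$. The symbols $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to the *one-group model*, in which all $X_i$ have cdf $\bar F$.

For $r\in[n]$ and thresholds $b_1\le\dots\le b_r$, define the *deficit*
$$
\Delta:=\max_{i\in[r]}\big(i-S(b_i)\big).
$$
Then $\{\Delta\le0\}=\{X_{1:n}\le b_1,\dots,X_{r:n}\le b_r\}$.

The thresholds divide the line into the cells $(b_{j-1},b_j]$, $j\in[r+1]$, where $b_0:=-\infty$ and $b_{r+1}:=\infty$. Let $p_i\in\mathbb R^{r+1}$ be the vector of cell probabilities of $X_i$. Let $g(x_1,\dots,x_n)$ be the indicator of $\{\Delta\le0\}$ when each $X_i$ lies in cell $x_i$. Then
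$$
\mathbb P(\Delta\le0)=\Psi(p_1,\dots,p_n):=\sum_{x\in[r+1]^n}g(x)\prod_{i=1}^np_i(x_i).
$$
We regard $\Psi$ as a symmetric multilinear form on $\mathbb R^{r+1}$.

We denote the unit vectors by $e_j$ and the vector of ones by $\mathbf 1$. Capital letters denote partial sums, so that $P(j):=p(1)+\dots+p(j)$. For probability vectors, $p\preceq q$ means that $P\ge Q$, i.e., that $p$ is stochastically smaller than $q$. Since $g$ is nonincreasing in each argument, so is $\Psi$ with respect to $\preceq$.

Let $\mathcal K$ be the compact set of all $n$-tuples of probability vectors whose average is the vector of cell probabilities of $\bar F$. Every element of $\mathcal K$ comes from a model with average cdf $\bar F$: within each cell, use the conditional distribution under $\bar F$.

The unnormalized one-sided Kolmogorov–Smirnov statistic is
$$
D:=\sup_t\big(n\bar F(t)-S(t)\big).
$$
For $0<d<n$, we associate with it the thresholds
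$$
b_i:=\inf\{t:n\bar F(t)>i-1+d\},\qquad 1\le i\le r:=\lceil n-d\rceil .
\tag{2}
$$
For these thresholds,
$$
\{\Delta\ge1\}=\{D>d\},\qquad \{\Delta\ge j+1\}\subseteq\{D>d+j\}\quad(j\in\mathbb Z).
\tag{3}
$$
The inclusions follow from the right-continuity of the step function $S$. Conversely, if $n\bar F(t)>S(t)+d$, then $i:=S(t)+1$ satisfies $i\le r$ and $b_i\le t$, so $\Delta\ge1$.

Finally, let $\tau_n(d)$ be the probability of $\{D>d\}$ for $n$ i.i.d. uniform variables. By Birnbaum and Tingey (1951), Massart (1990) and Reeve (2024), for $0<d<n$,
$$
\tau_n(d)=\frac dn\sum_{l=0}^{\lfloor n-d\rfloor}\binom nl\Big(\frac{d+l}n\Big)^{l-1}\Big(1-\frac{d+l}n\Big)^{n-l}\le e^{-2d^2/n},
\tag{4}
$$
and $\tau_n(d)=0$ for $d\ge n$. The quantile transformation gives $\bar{\mathbb P}(D>d)\le\tau_n(d)$ for every $\bar F$.

## 3. The Comparison with the One-Group Model

Throughout this section, $n\ge2$ and the thresholds are arbitrary. Like Hoeffding (1956), we examine a least favourable element of $\mathcal K$ by changing two marginals at a time.

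### 3.1. Rearranging Two Marginals

**Lemma 1 (Rearrangement).** *If the cdfs $P_1,P_2$ are replaced by $\min(P_1,P_2)$ and $\max(P_1,P_2)$, then $\Psi$ does not increase.*

Hence a least favourable model can be chosen so that one marginal is stochastically larger than all the others.

### 3.2. Averaging Two Marginals

Replacing both $p_1$ and $p_2$ by $(p_1+p_2)/2$ changes $\Psi$ by $\Psi(v,v,p_3,\dots,p_n)$, where $v=(p_1-p_2)/2$. Our main tool determines the sign of this term.

**Lemma 2 (Curvature).** *Let $q,p_3,\dots,p_n$ be probability vectors with $p_i\preceq q$ for all $i\ge3$. If*
$$
\Psi(q,e_{r+1},p_3,\dots,p_n)\ge\tfrac12,
$$
*then $\Psi(v,v,p_3,\dots,p_n)\le0$ for every $v$ with $\mathbf 1^\top v=0$.*

The model for this lemma is Gaussian. By the inequality of Ehrhard (1983), the Gaussian measure of a translated convex set is concave in the translation wherever it is at least $1/2$. Our proof uses the Lorentzian polynomials of Brändén and Huh (2020). Its induction step adapts the Bochner, or trickling-down, argument of Oppenheim (2018) and Shenfeld and van Handel (2019). The idea of carrying a Gaussian profile through a discrete induction goes back to Bobkov (1997). Combining an inequality of Alexandrov–Fenchel type with averaging at a minimizer follows Egorychev (1981).

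### 3.3. Convex Functions of the Deficit

The next lemma is essentially due to Bretagnolle (1981). We include a proof in our notation.

**Lemma 3 (Convex comparison).** *If $h:\mathbb Z\to\mathbb R$ is nondecreasing and convex, then $\mathbb E\,h(\Delta)\le\bar{\mathbb E}\,h(\Delta)$.*

Applying this lemma directly to a tail probability is what costs the factor $e$. We use it only to bound a median, and Lemma 2 then gives a comparison without loss.

### 3.4. A Criterion for General Thresholds

**Theorem 1.** *Fix $\bar F$ and $b_1\le\dots\le b_r$, and assume the following.*

> (H) *In every model with average cdf $\bar F$, and for every $l\in[n]$, the counting function $S'$ of $(X_i)_{i\ne l}$ satisfies $\mathbb P\big(S'(b_i)\ge i\text{ for all }i\in[r]\big)\ge1/2$.*

*Then every model with average cdf $\bar F$ satisfies*
$$
\mathbb P(X_{1:n}\le b_1,\dots,X_{r:n}\le b_r)\ \ge\ \bar{\mathbb P}(X_{1:n}\le b_1,\dots,X_{r:n}\le b_r).
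$$
*A sufficient condition for* (H), *involving only the one-group model, is*
$$
\bar{\mathbb E}(\Delta+k)_+\le k/2\quad\text{for some integer }k\ge1 .
\tag{5}
$$

*Proof.* Among the minimizers of $\Psi$ on $\mathcal K$, choose one that minimizes $W:=\sum_{i,j}P_i(j)^2$. Apply Lemma 1 successively to the pairs $(1,2),(1,3),\dots,(1,n)$. This preserves the average and $W$, and it does not increase $\Psi$. We may therefore assume that $p_i\preceq p_1$ for all $i$.

Suppose that the $p_i$ are not all equal, say $p_2\ne p_1$. An observation in the last cell contributes to none of the $S(b_i)$. Thus (H) with $l=2$ states that $\Psi(p_1,e_{r+1},p_3,\dots,p_n)\ge1/2$. By Lemma 2 with $q=p_1$, averaging $p_1$ and $p_2$ does not increase $\Psi$. It strictly decreases $W$, which is a contradiction. So the one-group model minimizes $\Psi$.

If (5) holds, then Lemma 3 gives $\mathbb P(\Delta\ge0)\le\mathbb E(\Delta+k)_+/k\le1/2$ in every model with average $\bar F$. On $\{\Delta\le-1\}$, any one observation can be deleted without violating a constraint. This proves (H). ∎

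## 4. Exact Bounds for the Kolmogorov–Smirnov Statistic

For the thresholds (2), condition (H) follows from a bound on the median that is uniform over all marginals.

**Lemma 4 (Median bound).** *For every $m\ge3$, the statistic $D$ of any $m$ independent random variables satisfies*
$$
\mathbb P\big(D>\sqrt{m+1}-1\big)\le\tfrac12 .
$$

**Theorem 2.** *For every $n\ge1$, all independent real random variables $X_1,\dots,X_n$ and every $d\ge\sqrt n$,*
$$
\mathbb P(D>d)\ \le\ \bar{\mathbb P}(D>d)\ \le\ \tau_n(d)\ \le\ e^{-2d^2/n}.
\tag{6}
$$
*The same holds for $\sup_t(S(t)-n\bar F(t))$. In particular,* (1) *holds for all $\lambda\ge1$.*

*Proof.* The statement for the opposite side follows by passing to $-X_1,\dots,-X_n$, and the two-sided bound follows by adding the two sides. By Section 2, only the first inequality in (6) remains. We may assume that $d<n$, and we use the thresholds (2).

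*The case $n\ge4$.* Delete $X_l$. Let $G$, $S'$ and $D'$ be the average cdf, the counting function and the statistic of the remaining $m=n-1$ variables. Since $n\bar F=mG+F_l\le mG+1$,
$$
\sup_t\big(n\bar F(t)-S'(t)\big)\le D'+1 .
$$
By Lemma 4, the right-hand side is at most $\sqrt n\le d$ with probability at least $1/2$. On this event, right-continuity gives $S'(b_i)\ge i$ for all $i\in[r]$. Thus (H) holds, and Theorem 1 together with (3) gives the claim.

*The case $n\le3$.* If $r=1$, then $\mathbb P(D>d)=\prod_i(1-F_i(b_1))$, and the claim is the inequality of arithmetic and geometric means. Otherwise $n=3$ and $r=2$. By the proof of Theorem 1, it suffices to show that $\Psi(v,v,p_3)\le0$ whenever $\mathbf 1^\top v=0$, $(p_1,p_2,p_3)\in\mathcal K$ and $p_3\preceq p_1$.

Put $a_j:=1-P_3(j)$. Then $2a_j\le3(1-\bar F(b_j))\le4-j-d$, so $a_1\le0.64$ and $a_2\le0.14$. Summing formula (A.1) of the Appendix over the three cells gives
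$$
\Psi(v,v,p_3)=-a_1V(1)^2+2a_2V(1)V(2)-(1-a_1)V(2)^2 .
$$
This is nonpositive because $a_2\le\min(a_1,1-a_1)$. ∎

The bound $\tau_n(d)$ is attained by every continuous one-group model. Theorem 2 therefore gives the exact worst case over all independent samples.

**Remark 1 (A restriction is necessary).** The condition $d\ge\sqrt n$ in (6) cannot be replaced by $d\ge c\sqrt n$ with $c<1/\sqrt2$. To see this, take $n=2$, a continuous $\bar F$ and $1/2\le d<1$. The vectors $p_1=(d-\frac12,\frac12,1-d)$ and $p_2=(\frac12,\frac12,0)$ give
$$
\mathbb P(D\le d)=d-\tfrac14<\Big(\frac{1+d}2\Big)^2-\tfrac14=\bar{\mathbb P}(D\le d).
$$

Even the one-sided bound in (1) fails for small $\lambda$, in contrast to the i.i.d. case. Let half of the sample be uniform on $[0,\frac12]$ and the other half uniform on $[\frac12,1]$. Then $D$ is the maximum of two independent one-group statistics. With $x=e^{-2\lambda^2}$, Smirnov's limit theorem gives $\mathbb P(D>\lambda\sqrt n)\to2x^2-x^4$. This exceeds $x$ whenever $(\sqrt5-1)/2<x<1$, in particular for $0<\lambda\le0.49$.

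**Remark 2 (Finite populations).** Theorem 2 also applies conditionally. For example, a simple random sample of size $n$ without replacement from a population of size $kn$ can be drawn in two steps. First split the population at random into $n$ blocks of size $k$, and then draw one unit from each block. Given the blocks, the draws are independent and their average cdf is the population cdf. Hence (1) and (6) hold for this design as well.

## 5. Applications in Multiple Hypothesis Testing

Consider $m$ null hypotheses. Let $I_0$ index the true ones, with $m_0:=|I_0|$, and assume that their $p$-values are independent. Suppose that the cdf of the $i$-th null $p$-value is bounded by a known function $G_i$. For discrete tests these functions typically differ from test to test. Let $N_0(t)$ be the number of false rejections at threshold $t$.

**Corollary 1.** *For every $m_0$ and every $0<\alpha\le e^{-2}$, with probability at least $1-\alpha$,*
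$$
N_0(t)\le\sum_{i\in I_0}G_i(t)+\sqrt{\frac{m_0}2\log\frac1\alpha}\qquad\text{for all }t\in[0,1].
$$

*Proof.* Apply Theorem 2 to the null $p$-values, with $d$ equal to the square root term. ∎

Bretagnolle's inequality, as used by Périer et al. (2026) to construct confidence envelopes, gives $\log(e/\alpha)$ in place of $\log(1/\alpha)$. At $\alpha=0.05$, Corollary 1 shortens the deviation term by $13\%$. Validity for every sample size matters here, because such envelopes invert local tests over candidate sets $I_0$ of all cardinalities.

Theorem 1 also applies to power calculations. The step-down test with critical values $t_1\le\dots\le t_m$ rejects at least $r$ hypotheses exactly when the $i$-th smallest $p$-value is at most $t_i$ for all $i\in[r]$. Suppose that all $p$-values are independent with average cdf $G$, and that (5) holds for $G$ and $b_i=t_i$. Then the one-group probability of at least $r$ rejections is a lower bound for every configuration of effects with this average.

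In the notation of von Schroeder and Dickhaus (2018), the model $\mathrm{RM}(m,m_0/m,F)$ is then conservative for $\mathrm{FM}(m,m_0,F)$. Condition (5) can be checked with their one-group recursions, since $\bar{\mathbb E}(\Delta+k)_+=\sum_{j\ge-k}\bar{\mathbb P}(\Delta>j)$.

## 6. Discussion

We have shown that one-sided Kolmogorov–Smirnov critical values $d\ge\sqrt n$, and the corresponding bands of Massart, need no correction for heterogeneity at any sample size.

We have not settled the range $\lambda<1$. It seems likely that the one-sided bound in (1) holds under Massart's original condition $e^{-2\lambda^2}\le1/2$, which would give the two-sided bound for all $\lambda$. Our proof does not reach this far, because deleting an observation in (H) costs one rank and Lemma 4 overestimates the median. By Remark 1, the smallest $c$ for which (6) holds for all $n$ and all $d\ge c\sqrt n$ lies in $[1/\sqrt2,1]$. We also make no claim that the exact two-sided distribution is least favourable in the one-group model, since Lemma 1 is specific to one-sided events.

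## Appendix A. Proofs

**Proof of Lemma 1.** Fix the cells $x_3,\dots,x_n$. Let
$$
\delta_i:=i-|\{l\ge3:x_l\le i\}|,\qquad i\in[r],
$$
be the number of observations still needed in the first $i$ cells. If some $\delta_i\ge3$, then $g(\cdot,\cdot,x_3,\dots,x_n)=0$.

Otherwise, let $s$ be the first index with $\delta_s\ge1$, and let $u\ge s$ be the first index with $\delta_u\ge2$. An index that does not exist is set to $r+1$. Then $g=1$ if and only if $\min(x_1,x_2)\le s$ and $\max(x_1,x_2)\le u$. Hence, for all $p,q\in\mathbb R^{r+1}$,
$$
\Psi(p,q,e_{x_3},\dots,e_{x_n})=P(s)Q(u)+P(u)Q(s)-P(s)Q(s).
\tag{A.1}
$$
Passing to the minimum and maximum of two cdfs leaves the last term unchanged. In the first two terms it pairs the larger value at $s$ with the smaller value at $u$, which cannot increase their sum. Averaging over $x_3,\dots,x_n$ proves the lemma. ∎

**Proof of Lemma 2.** We identify bilinear forms with their matrices.

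*Step 1: The signature.* Let $J$ be the set of $\nu\in\mathbb N_0^{r+1}$ with coordinate sum $n$ and $\nu_1+\dots+\nu_i\ge i$ for all $i\in[r]$. Then
$$
\Psi(z,\dots,z)=n!\sum_{\nu\in J}z^\nu/\nu!.
$$
The set $J$ is M-convex. This means that for $\nu,\nu'\in J$ with $\nu_a>\nu'_a$, there is a $c$ with $\nu_c<\nu'_c$ and $\nu-e_a+e_c\in J$. Indeed, take the smallest $c$ with $\nu_c<\nu'_c$. If $c<a$, no partial sum decreases. If $c>a$, the partial sums that decrease are those with $a\le i<c$, and they were strictly larger than those of $\nu'$.

We use three facts from Brändén and Huh (2020).

- The polynomial $\sum_{\nu\in J}z^\nu/\nu!$ of an M-convex set is Lorentzian (Theorem 3.10).
- Derivatives of Lorentzian polynomials in nonnegative directions are Lorentzian (Corollary 2.11).
- A Lorentzian quadratic form has at most one positive eigenvalue.

Thus $B=\Psi(\cdot,\cdot,p_3,\dots,p_n)$ has at most one positive eigenvalue for all probability vectors $p_3,\dots,p_n$. If $B(u,u)>0$, then $B$ is negative semidefinite on $\{v:B(u,v)=0\}$. Consequently, for all $v$,
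$$
B(v,v)\le B(u,v)^2/B(u,u),
\tag{A.2}
$$
$$
B(u,v)=0\ \text{ and }\ B(v,v)\ge0\quad\Longrightarrow\quad Bv=0 .
\tag{A.3}
$$
If $Bw=\mathbf 1$ has a solution, we call $B$ *regular* and put $\kappa(B):=\mathbf 1^\top w=B(w,w)$. This number does not depend on the choice of $w$.

*Step 2: A Gaussian profile.* Let $\varphi$ and $\Phi$ be the standard normal density and cdf. Put $L(z):=\varphi(z)+z\Phi(z)>0$, and define $\gamma$ on $(0,1]$ by
$$
\gamma(\Phi(z)):=z/L(z),\qquad\gamma(1):=1 .
$$
Since $L'=\Phi$, at $x=\Phi(z)$ we have
$$
\gamma'(x)=\frac1{L^2},\qquad\gamma''(x)=-\frac{2\Phi}{\varphi L^3},\qquad\frac1x-\gamma(x)=\frac{\varphi}{\Phi L}>0 .
$$
So $\gamma$ increases continuously from $-\infty$ to $1$, it vanishes at $1/2$, and
$$
\gamma''(x)=-\frac{2\gamma'(x)^2}{1/x-\gamma(x)} .
\tag{A.4}
$$

We claim that for $0<x<1$ and $0\le y\le x$ there is a $\theta\in[0,1]$ with
$$
(1-2\theta)\gamma(x)+\theta^2\gamma(y)-\frac{(1-\theta)^2}x\ \ge\ \gamma'(x)(y-x).
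\tag{A.5}
$$
For $y=0$ we require $\theta=0$ and omit the term $\theta^2\gamma(y)$.

To prove this, put $K(y):=1/x-\gamma(y)$ for $0<y\le x$. Then $0<K(y)\le1/y-\gamma(y)$, and (A.4) gives
$$
(1/K)''=K^{-2}\big(\gamma''+2\gamma'^2/K\big)\ge0 .
$$
For $\theta=K(x)/K(y)$, the left-hand side of (A.5) equals $K(x)^2\big(1/K(y)-1/K(x)\big)$. By the convexity of $1/K$, this is at least $K(x)^2(1/K)'(x)(y-x)=\gamma'(x)(y-x)$. Letting $y\downarrow0$ gives $-K(x)\ge-x\gamma'(x)$, which is the case $y=0$.

*Step 3: The induction.* Fix $q$. We prove the following statement.

> Suppose that each of the probability vectors $p_3,\dots,p_n$ is a unit vector or satisfies $p_i\preceq q$. If $\chi:=\Psi(q,e_{r+1},p_3,\dots,p_n)>0$, then $B=\Psi(\cdot,\cdot,p_3,\dots,p_n)$ is regular and $\kappa(B)\ge\gamma(\chi)$.

We use induction on the sum of the support sizes of $p_3,\dots,p_n$. If all of them are unit vectors, then $\chi>0$ forces $\delta_i\le1$ for all $i$, in the notation of the proof of Lemma 1. One further observation in the first cell then satisfies all constraints. So $Be_1=\mathbf 1$ and $\kappa(B)=1\ge\gamma(\chi)$.

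Now suppose, without loss of generality, that $p_3$ is not a unit vector. Let $a$ be the largest point of its support. Write $p_3=(1-t_*)\pi_0+t_*e_a$, where $0<t_*<1$ and the probability vector $\pi_0$ is supported below $a$. Define
$$
T:=\Psi(\cdot,\cdot,\cdot,p_4,\dots,p_n),\qquad \pi_t:=(1-t)\pi_0+te_a,
$$
$$
B_t:=T(\cdot,\cdot,\pi_t),\qquad x_t:=T(q,e_{r+1},\pi_t).
$$
For $0\le t\le t_*$ we have $\pi_t\preceq p_3\preceq q$. The function $x_t$ is affine and nonincreasing, with $x_{t_*}=\chi>0$. The induction hypothesis therefore applies to $B_0$, and it applies to $B_1$ if $x_1>0$. By the monotonicity of $\Psi$,
$$
B_j(\pi_t,\pi_t)=T(\pi_t,\pi_j,\pi_t)\ge T(q,e_{r+1},\pi_t)=x_t>0
\tag{A.6}
$$
for $j\in\{0,1\}$ and $0\le t\le t_*$. This is where the domination by $q$ is used.

We first show that $B_t$ is regular for $0<t\le t_*$. Suppose that $B_tv=0$. By the symmetry of $T$, we have $B_j(\pi_t,v)=B_t(\pi_j,v)=0$ for $j=0,1$. So $B_j(v,v)\le0$ by (A.2). Since $(1-t)B_0(v,v)+tB_1(v,v)=0$, both terms vanish, and (A.3) gives $B_0v=B_1v=0$.

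Thus $\ker B_t=\ker B_0\cap\ker B_1$. This space does not depend on $t$, and it is orthogonal to $\mathbf 1$ because $B_0$ is regular. Inverting $B_t$ on its orthogonal complement gives a smooth solution $w=w_t$ of $B_tw=\mathbf 1$. Write $\kappa_t:=\kappa(B_t)$.

Next, symmetry gives $B_j(w,\pi_t)=B_t(w,\pi_j)=1$. If $B_jw^{(j)}=\mathbf 1$, apply (A.2) to $B_j$ with $u=\pi_t$ and $v=w-\theta w^{(j)}$. Together with (A.6), this yields for every real $\theta$
$$
B_j(w,w)\le2\theta\kappa_t-\theta^2\kappa_j+\frac{(1-\theta)^2}{x_t}.
\tag{A.7}
$$
For $\theta=0$, inequality (A.7) holds whether or not $B_j$ is regular.

We use (A.7) twice. First, insert it into $\kappa_t=(1-t)B_0(w,w)+tB_1(w,w)$, with $\theta=1/(1-t)$ for $j=0$ and $\theta=0$ for $j=1$. This gives $\kappa_t\ge(\kappa_0-t/x_t)/(1-t)$. Hence $\eta(t):=\kappa_t-\gamma(x_t)$ satisfies
$$
\liminf_{t\downarrow0}\eta(t)\ge\kappa_0-\gamma(x_0)\ge0 .
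\tag{A.8}
$$

Second, differentiating $B_tw=\mathbf 1$ gives $\kappa_t'=-(B_1-B_0)(w,w)$. Therefore
$$
(1-t)\kappa_t'=\kappa_t-B_1(w,w),\qquad(1-t)x_t'=x_1-x_t .
$$
If $x_t<1$, choose $\theta$ as in (A.5) with $x=x_t$ and $y=x_1$. Then (A.7) with $j=1$ and the induction hypothesis give
$$
(1-t)\kappa_t'\ge(1-2\theta)\kappa_t+\theta^2\gamma(x_1)-\frac{(1-\theta)^2}{x_t}.
$$
Combining this with (A.5), we obtain
$$
(1-t)\eta'(t)\ge(1-2\theta)\eta(t)\ge-|\eta(t)| .
\tag{A.9}
$$
If $x_t=1$ for some $t\in(0,t_*]$, then $x_t\equiv1$, and (A.9) follows from (A.7) with $\theta=1$.

Suppose that $\eta(t_*)<0$. Let $(t_1,t_*]\subseteq(0,t_*]$ be the maximal interval on which $\eta<0$. By (A.9), the function $\eta(t)e^{-t/(1-t_*)}$ is nondecreasing there. Its lower limit at $t_1$ is nonnegative, by continuity if $t_1>0$ and by (A.8) if $t_1=0$. This is a contradiction. Hence $\kappa_{t_*}\ge\gamma(\chi)$, which completes the induction.

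*Step 4: Conclusion.* Under the hypotheses of the lemma, Step 3 provides a $w$ with $Bw=\mathbf 1$ and $B(w,w)\ge\gamma(1/2)=0$. Suppose that $\mathbf 1^\top v=0$ and $B(v,v)>0$. Then $B(v,w)=0$, and (A.3) with $v$ in the role of $u$ gives $Bw=0$. This contradicts $Bw=\mathbf 1$. ∎

**Proof of Lemma 3.** Fix $x_3,\dots,x_n$, define $\delta_i$ as in the proof of Lemma 1, and put $\delta:=\max_i\delta_i$. Let $s\le u$ be the first indices with $\delta_s\ge\delta-1$ and $\delta_u=\delta$, respectively. Then
$$
\Delta=\delta-2+1\{x_1>u\}+1\{x_2>u\}+1\{s<x_1,x_2\le u\}.
$$
Put $c_1:=h(\delta-1)-h(\delta-2)$ and $c_2:=h(\delta)-h(\delta-1)$, so that $0\le c_1\le c_2$. Up to terms that depend on at most one of $x_1,x_2$, the value $h(\Delta)$ equals
$$
c_1\,1\{s<x_1,x_2\le u\}+(c_2-c_1)\,1\{x_1,x_2>u\}.
$$
Averaging $p_1$ and $p_2$ leaves the total expectation of the omitted terms unchanged. It does not decrease the probability that both observations fall into a given set. Hence it does not decrease $\mathbb E\,h(\Delta)$. Among the maximizers of $\mathbb E\,h(\Delta)$ on $\mathcal K$, one with minimal $\sum_{i,j}P_i(j)^2$ therefore has $p_1=\dots=p_n$. ∎

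**Proof of Lemma 4.** Put $y:=\sqrt{m+1}-1$, and use the thresholds (2) with $n=m$ and $d=y$. By (3), Markov's inequality and Lemma 3, every integer $k\ge0$ with $k<y$ satisfies
$$
\mathbb P(D>y)\le\frac{\bar{\mathbb E}(\Delta+k)_+}{k+1}\le\frac1{k+1}\sum_{j\ge-k}\tau_m(y+j).
\tag{A.10}
$$

For $3\le m\le14$, take $k=0$. Table 1 gives upper bounds for the sum in (A.10), and all of them are below $1/2$.

| $m$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| bound | .445 | .468 | .465 | .449 | .428 | .494 | .487 | .481 | .477 | .473 | .470 | .468 |

*Table 1. For $m\le7$, the entry is $\sum_{j\ge0}\tau_m(z+j)$ with $z=(m+2)/5\le y$, evaluated by the exact formula in (4). For $m\ge8$, it is $\sum_{j\ge0}e^{-2(y+j)^2/m}$. All entries are rounded upwards.*

For $m\ge15$, let $k$ be the largest integer for which $s:=(y-k-\frac12)/\sqrt m\ge\frac12$. Then $k\ge0$. Moreover, $s\le0.7$ for $15\le m\le19$, and $s<\frac12+m^{-1/2}<0.724$ for $m\ge20$.

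The function $e^{-2u^2}$ is convex for $u\ge\frac12$. There, its value at the midpoint of an interval is at most its mean over that interval. With (4), this gives
$$
\sum_{j\ge-k}\tau_m(y+j)\le\sqrt m\int_s^\infty e^{-2u^2}\,du .
$$
We also have $k+1=\sqrt m\,(\rho_m-s)$, where $\rho_m:=(\sqrt{m+1}-\frac12)/\sqrt m$. The right-hand side of (A.10) is thus at most $1/2$ if
$$
H(s):=s+2\int_s^\infty e^{-2u^2}\,du\le\rho_m .
$$
The function $H$ is convex on $[0,\infty)$, with $H(0.5)<0.898$, $H(0.7)<0.903$ and $H(0.724)<0.910$. The sequence $\rho_m$ increases for $m\ge3$, with $\rho_{15}>0.903$ and $\rho_{20}>0.912$. Hence $H(s)\le\rho_m$ for all $m\ge15$. ∎
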